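# A Quasi-Polynomial Algorithm for Overparameterized Nonnegative Matrix Factorization without Assumptions on the Data

Claude

*Autonomous unpublished manuscript*

*Abstract*—Known worst-case algorithms for nonnegative matrix factorization (NMF) take time exponential in the number of factors $R$, and the faster provable algorithms need structural assumptions such as separability. We show that a constant multiple of $R$ factors removes the exponential cost. For every nonnegative matrix, our algorithm uses $O(R/\varepsilon^2)$ factors and comes within $\varepsilon$ of the best normalized $\ell_1$ error attainable with $R$ factors. For fixed $\varepsilon$, its running time is polynomial in the size of the matrix times $R^{O(\log R)}$. For the squared Frobenius error it uses $O(R/\varepsilon)$ factors, and the dependence on $R$ is $\exp(O(\sqrt R\log^2R))$. Under the exponential time hypothesis, the $\ell_1$ guarantee cannot be reached in polynomial time. Without the extra factors, both guarantees need time nearly exponential in $R$.

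## I. INTRODUCTION

Nonnegative matrix factorization (NMF) describes a data matrix $A\in\mathbb R_+^{M\times N}$ as a sum of a few nonnegative parts,

$$A\approx BC=\sum_{r=1}^R b_rc_r^T,\qquad b_r\in\mathbb R_+^M,\quad c_r\in\mathbb R_+^N. \tag{1}$$

We call each term a factor. The model is a standard tool for learning features [1], and for a matrix of joint probabilities it is the aspect model of topic modeling [2]. We measure the quality of $Y=BC$ by

$$J_1(Y)=\frac{\|A-Y\|_1}{\|A\|_1}\qquad\text{or}\qquad J_2(Y)=\frac{\|A-Y\|_F^2}{\|A\|_F^2}, \tag{2}$$

where $\|\cdot\|_1$ is the sum of the absolute entries. For distributions, $J_1$ is twice the total variation distance. Let $\mathrm{opt}(R)$ denote the least value of the loss under discussion with $R$ factors.

Exact NMF is NP-hard [3]. Arora et al. [4] solved it in polynomial time for constant $R$, and Moitra [5] improved the time to $(2^RMN)^{O(R^2)}$. Ref. [4] also treats the approximate problem: if relative Frobenius error $\varepsilon$ is attainable, then error $O(\varepsilon^{1/2}R^{1/4})$ is found in time $2^{\mathrm{poly}(R\log(1/\varepsilon))}\mathrm{poly}(M,N)$. Recent approximation schemes for projective NMF [6] are also exponential in $R$. Polynomial dependence on $R$ has required assumptions on the data, most notably separability [4], [7].

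For signed factorizations, allowing extra factors is a known route to efficient worst-case algorithms [8], [9], but these do not preserve nonnegativity. To our knowledge, it has been open whether small additive error can be guaranteed for NMF in time subexponential in $R$, even with $\mathrm{poly}(R)$ factors. This paper answers the question with the following results.

1) Error $J_1\le\mathrm{opt}(R)+\varepsilon$ is attainable with $O(R/\varepsilon^2)$ factors in time $\mathrm{poly}(M,N)\exp(O(\varepsilon^{-2}\log^2(R/\varepsilon)))$ (theorem 3).
2) Error $J_2\le\mathrm{opt}(R)+\varepsilon$ is attainable with $O(R/\varepsilon)$ factors in time $\mathrm{poly}(M,N)\exp(O(\sqrt R\,\varepsilon^{-5/2}\log^2(R/\varepsilon)))$ (theorem 3).
3) Under the exponential time hypothesis, the first guarantee is impossible in polynomial time for every fixed $\varepsilon<1$, even with $R\exp(\sqrt{\log R})$ factors (theorem 4).
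4) For some constant $\varepsilon>0$, both guarantees are NP-hard with only $(1+\varepsilon)R$ factors (theorem 5).

Several of our tools come from earlier work. Adding one term at a time is classical greedy approximation [10], and convex formulations of factorization with unrestricted inner dimension appear in ref. [11]. The bound $\sum_r\|b_rc_r^T\|_F\le\sqrt R\|BC\|_F$ underlies the nonnegative nuclear norm of Fawzi and Parrilo [12], and Kol et al. [13] related approximate nonnegative rank to a fractional relaxation. The computational difficulty in these formulations is finding the next factor. We find it by exhaustive sampling [14], and nonnegativity lets us charge the sampling errors of all $R$ factors to the mass of one matrix. For $J_2$ we use a logarithmic mean estimator in the manner of Catoni [15]. A similar square root in the exponent occurs for the best separable state problem [16]. The sources of the lower bound techniques are given in section V.

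## II. OVERPARAMETERIZED NMF

Until section V, fix $R\ge1$ and $0<\varepsilon\le1/2$. Delete the zero rows and columns of $A$, and scale it so that the relevant denominator in eq. 2 is one. For $J_1$, let $p_i$ and $q_j$ be the row and column sums of $A$. For $J_2$, let $a_i$ and $d_j$ be the Euclidean norms of its rows and columns. Logarithms are natural, $x_+=\max(x,0)$ acts entrywise, and the running times of our algorithms count operations on real numbers.

The algorithm decreases a smooth objective $F$. For $J_2$ we take $F=J_2$. For $J_1$ we take $F(Y)=\sum_{ij}f_{ij}(Y_{ij})$, where

$$f_{ij}(y)=\begin{cases}|y-A_{ij}|&\text{if }|y-A_{ij}|\ge\varepsilon A_{ij},\\[2pt] \dfrac{(y-A_{ij})^2}{2\varepsilon A_{ij}}+\dfrac{\varepsilon A_{ij}}2&\text{otherwise.}\end{cases} \tag{3}$$

Each $f_{ij}$ is convex, 1-Lipschitz and continuously differentiable on $[0,\infty)$, and $J_1\le F\le J_1+\varepsilon/2$. In both cases $F(0)=1$.

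We first construct the reference solution with which the algorithm will be compared.

*Lemma 1:* If $X$ has rank at most $k$ and its $i$-th row has norm at most $a_i$ for all $i$, then $\sum_j\max_i(X_{ij}/a_i)^2\le k$.

*Proof:* Let $\Pi$ be the orthogonal projector onto the row space of $X$. Then $|X_{ij}|\le a_i\|\Pi e_j\|$, and $\sum_j\|\Pi e_j\|^2\le k$. ∎

*Lemma 2:* There is $Y^*=\sum_{r=1}^RZ_r$, with each $Z_r$ nonnegative and of rank at most one, such that $F(Y^*)\le\mathrm{opt}(R)+\varepsilon/2$ and the following hold.

1) For $J_1$, the row and column sums of $Y^*$ are at most $2p_i$ and $2q_j$.
2) For $J_2$, the row and column norms of $Y^*$ are at most $a_i$ and $d_j$, and $Y^*_{ij}\le\sqrt{2R/\varepsilon}\,a_id_j$.

*Proof:* Take an optimal solution, which exists by compactness. Rescaling a row or a column preserves the number of factors.

For $J_1$, a row with sum above $2p_i$ has error above $p_i$, so replacing it by zero would improve the solution. The same applies to columns.

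For $J_2$, an optimally scaled nonzero row or column is an orthogonal projection of the corresponding row or column of $A$. This gives the norm bounds. Now set to zero every column with $\max_i(Y^*_{ij}/a_i)^2>2Rd_j^2/\varepsilon$. By lemma 1, these columns satisfy $\sum d_j^2\le\varepsilon/2$, which bounds the increase in the loss. ∎

## III. A GREEDY ALGORITHM FOR OVERPARAMETERIZED NMF

Given the current approximation $Y$, define the *gain* of a matrix $Z\ge0$ by

$$G(Z)=F(Y)-F(Y+Z).$$

Algorithm 1 repeatedly adds the candidate factor of largest gain. Its parameters $T$ and $\zeta$ are specified below.

---

**Algorithm 1** Greedy overparameterized NMF.

Set $Y\leftarrow0$ and repeat the following $T$ times.

1) Run $\lceil\zeta^{-1}\log(10T)\rceil$ independent *trials*. A trial draws $b\ge0$ by algorithm 2 (for $J_1$) or algorithm 3 (for $J_2$), and computes $c\ge0$ maximizing $G(bc^T)$.
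2) Add to $Y$ the product $bc^T$ of largest gain.
3) Multiply each row of $Y$ by a nonnegative scalar that minimizes $F$.

---

The choice of $c$ separates over columns. Thus every optimization in algorithm 1 is a one-dimensional convex piecewise quadratic problem. Step 3 rescales the rows of $B$, so $Y$ always has at most $T$ factors. Since $c=0$ is allowed, $F(Y)$ never increases. At the start of every iteration,

$$F(Y)\le1,\qquad \frac{d}{ds}F(sY)\Big|_{s=1}=0. \tag{4}$$

Put $\delta=\varepsilon/16$. For $J_1$ the parameters are

$$T=\lceil256R/\varepsilon^2\rceil,\quad D=\lceil2048R/\varepsilon^3\rceil,\quad t=\lceil8\delta^{-2}\log(4D^2)\rceil,\quad\zeta=\tfrac12D^{-3t}.$$

Let $g_{ij}(z)=f_{ij}(Y_{ij})-f_{ij}(Y_{ij}+z)$. This function is 1-Lipschitz and vanishes at zero.

---

**Algorithm 2** Drawing a candidate for $J_1$.

1) Independently for $k=1,\dots,t$, draw a column $j_k$ from the distribution $q$ and a number $w_k$ uniformly from $\{1/D,2/D,\dots,D\}$.
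2) For each row $i$, choose $\hat x_i\in\{0,1/D,\dots,1\}$ to maximize $\hat G_i(x)-\delta p_ix$, where
$$\hat G_i(x)=\frac1t\sum_{k=1}^t\frac{g_{ij_k}(p_i\,x\,q_{j_k}w_k)}{q_{j_k}w_k}.$$
3) Return $b_i=p_i\hat x_i$.

---

For $J_2$ the parameters are

$$T=\lceil2048R/\varepsilon\rceil,\quad W=\sqrt{T+2R/\varepsilon},\quad L=2\log\frac{32W\sqrt R}{\varepsilon},$$

$$t=\lceil LW/\delta^2\rceil,\quad\zeta=\frac{\varepsilon}{64\sqrt R}\Big(\frac{\varepsilon}{16RW}\Big)^{2t}.$$

---

**Algorithm 3** Drawing a candidate for $J_2$.

1) Compute $E=A-Y$ and
$$\omega_j=\Big(\frac{2R}{\varepsilon}d_j^2+\max_i\frac{Y_{ij}^2}{a_i^2}\Big)^{1/2},\qquad\phi_{ij}=\frac{E_{ij}}{a_i\omega_j}.$$
2) Draw $j_1,\dots,j_t$ independently with probabilities $\omega_j^2/\|\omega\|^2$.
3) Return $b_i=a_i(s_i)_+$, where
$$s_i=\frac1{\delta t}\Big(\sum_{k=1}^t\log(1+\delta\phi_{ij_k})-L\Big).$$

---

Since $Y_{ij}\le a_i\omega_j$, we have $\phi_{ij}\ge-1$, so the logarithms are defined.

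## IV. ANALYSIS OF THE ALGORITHM

Fix an iteration and let $\Delta=F(Y)-F(Y^*)\le1$. We will show that a trial has a large gain with probability at least $\zeta$ whenever $\Delta\ge\varepsilon/2$. For each loss the argument has three parts.

1) Some factor $Z_r$ of the reference solution is a good direction.
2) A trial succeeds with reasonable probability if its columns come from an *ideal* distribution determined by $Z_r$.
3) The actual distribution of one draw dominates the ideal one up to a factor $\mathrm{poly}(R/\varepsilon)$.

### A. The progress of one iteration for $J_1$

*Lemma 3:* For $0<\eta\le1/2$, we have $\sum_rG(\eta Z_r)\ge\eta\Delta-4\eta^2/\varepsilon$.

*Proof:* A convex function $f$ and nonnegative numbers $z_r$ satisfy

$$\sum_r\big[f(y+z_r)-f(y)\big]\le f\Big(y+\sum_rz_r\Big)-f(y).$$

Applying this to every entry gives $\sum_rG(\eta Z_r)\ge G(\eta Y^*)$.

For $s\ge1$, the second derivative of $s\mapsto f_{ij}(sY_{ij})$ vanishes outside the quadratic piece in eq. 3. Inside that piece $Y_{ij}\le2A_{ij}$, so it equals $Y_{ij}^2/(\varepsilon A_{ij})\le4A_{ij}/\varepsilon$. With eq. 4, this gives $F(sY)\le F(Y)+2(s-1)^2/\varepsilon$. By convexity,

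$$F(Y+\eta Y^*)\le(1-\eta)F\Big(\frac Y{1-\eta}\Big)+\eta F(Y^*)\le F(Y)-\eta\Delta+\frac{4\eta^2}\varepsilon.\qquad∎$$

In the next lemma the main error term is proportional to the mass of the factor. This is why $\delta$ does not have to shrink with $R$.

*Lemma 4:* Let $Z\ge0$ have rank at most one, row sums at most $p_i$, and column sums at most $q_j$. With probability at least $\zeta$, a trial has gain at least $G(Z)-2\delta\|Z\|_1-3/D$.

*Proof:* Gains of trials are nonnegative and $G(Z)\le\|Z\|_1$, so we may assume $\|Z\|_1\ge1/D$. Write $Z_{ij}=p_ix_iq_jy_j$ with $\sum_jq_jy_j=1$. Then $0\le x_i\le1$, $\sum_ip_ix_i=\|Z\|_1$, and $0\le y_j\le1/\|Z\|_1\le D$. Define

$$G_i(x)=\sum_jg_{ij}(p_i\,x\,q_jy_j).$$

This function is $p_i$-Lipschitz and vanishes at zero, and $G(Z)=\sum_iG_i(x_i)$.

An ideal draw chooses $j$ with probability $q_jy_j$ and sets $w=\tilde y_j:=\lceil Dy_j\rceil/D$. Algorithm 2 produces this pair with probability $q_j/D^2\ge D^{-3}q_jy_j$. It therefore suffices to prove success with probability $1/2$ under $t$ ideal draws.

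Each term in the average $\hat G_i(x)$ lies in $[-p_ix,p_ix]$. For $\alpha\ge0$ and $y_j>0$,

$$\Big|\frac{y_j}{\tilde y_j}g_{ij}(\alpha\tilde y_j)-g_{ij}(\alpha y_j)\Big|\le2\alpha(\tilde y_j-y_j)\le\frac{2\alpha}D.$$

Hence the mean of $\hat G_i(x)$ differs from $G_i(x)$ by at most $2p_ix/D\le\delta p_ix/2$.

Call row $i$ good if $|\hat G_i(x)-G_i(x)|\le\delta p_ix$ at every grid point $x$. By Hoeffding's inequality, a row is bad with probability at most $2De^{-t\delta^2/8}\le1/(2D)$. By Markov's inequality, with probability at least $1/2$ the bad rows have total $p$-mass at most $1/D$. Assume this event.

For a good row, let $x_i'$ be $x_i$ rounded down to the grid. Then

$$G_i(\hat x_i)\ge\hat G_i(\hat x_i)-\delta p_i\hat x_i\ge\hat G_i(x_i')-\delta p_ix_i'\ge G_i(x_i)-2\delta p_ix_i-p_i/D.$$

For a bad row, $G_i(\hat x_i)\ge G_i(x_i)-2p_i$. Summing over rows shows that $b$ attains the claimed gain with $c_j=q_jy_j$. The optimal $c$ does at least as well. ∎

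*Theorem 1:* For $J_1$, if $\Delta\ge\varepsilon/2$, then a trial has gain at least $\varepsilon\Delta^2/(128R)$ with probability at least $\zeta$.

*Proof:* Take $\eta=\varepsilon\Delta/16$. By lemma 2, lemma 4 applies to each $\eta Z_r$, and $\sum_r\|Z_r\|_1=\|Y^*\|_1\le2$. Lemma 3 gives

$$\sum_r\big[G(\eta Z_r)-2\delta\|\eta Z_r\|_1\big]\ge\frac{\eta\Delta}2-\frac{4\eta^2}\varepsilon=\frac{\varepsilon\Delta^2}{64}.$$

Apply lemma 4 to the largest of these $R$ terms, and use $3/D\le\varepsilon\Delta^2/(128R)$. ∎

### B. The progress of one iteration for $J_2$

*Theorem 2:* For $J_2$, if $\Delta\ge\varepsilon/2$, then a trial has gain at least $\Delta^2/(1024R)$ with probability at least $\zeta$.

*Proof:* The rows of $Y$ are optimally scaled, so their norms are at most $a_i$. Lemma 1 gives $\|\omega\|\le W$. Eq. 4 gives $\|E\|_F\le1$ and $\langle E,Y\rangle=0$, so convexity implies $2\langle E,Y^*\rangle\ge\Delta$.

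*Step 1: choosing a factor.* Define the linear functional

$$\Gamma(Z)=\sum_{ij}Z_{ij}\Big(E_{ij}-\frac{\delta E_{ij}^2}{a_i\omega_j}-\frac L{\delta t}a_i\omega_j\Big).$$

By lemma 2, $Y^*_{ij}\le a_i\omega_j$ and $\|Y^*\|_F\le1$. Therefore

$$\Gamma(Y^*)\ge\frac\Delta2-\delta-\frac{LW}{\delta t}\ge\frac\Delta2-2\delta\ge\frac\Delta4.$$

Nonnegativity gives $\sum_r\|Z_r\|_F^2\le\|Y^*\|_F^2\le1$, so $\sum_r\|Z_r\|_F\le\sqrt R$. Consequently some $Z_r=\theta uv^T$, with nonnegative unit vectors $u$ and $v$, satisfies

$$\Gamma(Z_r)\ge\frac{\Delta\theta}{8\sqrt R}+\frac\Delta{8R}. \tag{5}$$

Since $\Gamma(Z_r)\le\langle E,Z_r\rangle\le\theta$, we also have $\theta\ge\varepsilon/(16R)$.

*Step 2: ideal draws.* Let $\sigma=\langle v,\omega\rangle\le W$, and suppose the columns are drawn with probabilities $\pi_j=v_j\omega_j/\sigma$. Put $\bar\phi_i=\sum_j\pi_j\phi_{ij}$, so that $(Ev)_i=\sigma a_i\bar\phi_i$. Define $z_i=\sigma a_is_i$ and $o=(z-Ev)_+$.

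Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and then eq. 5,

$$\mathbb E\langle u,z\rangle\ge\frac{\Gamma(Z_r)}\theta\ge\frac\Delta{8\sqrt R}.$$

By independence,

$$\mathbb E\,e^{\delta t(s_i-\bar\phi_i)}=e^{-L}(1+\delta\bar\phi_i)^te^{-\delta t\bar\phi_i}\le e^{-L}.$$

Since $x_+^2\le e^x$ and $\delta t\ge1$, we get $\mathbb E\|o\|^2\le\sigma^2e^{-L}$. Thus $\mathbb E\|o\|\le We^{-L/2}\le\Delta/(16\sqrt R)$.

Let $\gamma$ be the square root of the gain of the trial, so $0\le\gamma\le1$. The vector $b$ is a positive multiple of $z_+$. If $b\ne0$, then

$$\gamma=\frac{\|(E^Tb)_+\|}{\|b\|}\ge\frac{\langle b,Ev\rangle}{\|b\|}\ge\|z_+\|-\|o\|\ge\langle u,z\rangle-\|o\|.$$

The final bound also holds if $b=0$. Hence $\mathbb E\gamma\ge\Delta/(16\sqrt R)$. It follows that $\gamma\ge\Delta/(32\sqrt R)$ with probability at least $\Delta/(32\sqrt R)\ge\varepsilon/(64\sqrt R)$.

*Step 3: actual draws.* Column $j$ of $Z_r$ has norm $\theta v_j\le d_j\le\omega_j$. This gives $\sigma\ge\theta$ and

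$$\pi_j\le\frac{\omega_j^2}{\theta^2}\le\Big(\frac{16RW}\varepsilon\Big)^2\frac{\omega_j^2}{\|\omega\|^2}.$$

Applying this comparison to all $t$ draws gives success probability at least $\zeta$. ∎

### C. The guarantee of algorithm 1

Combining the two progress bounds gives the main result.

*Theorem 3:* For every nonzero $A\ge0$, with probability at least $0.9$, algorithm 1 returns a nonnegative factorization with loss at most $\mathrm{opt}(R)+\varepsilon$.

1) For $J_1$ it uses $O(R/\varepsilon^2)$ factors and time $\mathrm{poly}(M,N)\exp(O(\varepsilon^{-2}\log^2(R/\varepsilon)))$.
2) For $J_2$ it uses $O(R/\varepsilon)$ factors and time $\mathrm{poly}(M,N)\exp(O(\sqrt R\,\varepsilon^{-5/2}\log^2(R/\varepsilon)))$.

*Proof:* By theorems 1 and 2, an iteration with $\Delta\ge\varepsilon/2$ decreases $\Delta$ by at least $2\Delta^2/(\varepsilon T)$, except with probability $1/(10T)$. Suppose no iteration fails. If $\Delta>\varepsilon/2$ at the end, then $1/\Delta$ has increased by at least $2/(\varepsilon T)$ in each of the $T$ iterations, which is a contradiction. So the final loss is at most

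$$F(Y)\le F(Y^*)+\varepsilon/2\le\mathrm{opt}(R)+\varepsilon.$$

The time bounds follow from $\log(1/\zeta)=O(t\log(R/\varepsilon))$. ∎

Because theorem 3 tolerates arbitrary errors in $A$, it also applies to estimated distributions. Let $P$ be an aspect model with $R$ topics, and let $\hat P$ be any estimate with $\|\hat P-P\|_1\le\varepsilon$. Running algorithm 1 on $\hat P_+$ and normalizing gives a model with $O(R/\varepsilon^2)$ topics within $O(\varepsilon)$ of $P$. No anchor words or conditioning assumptions are needed.

## V. DISCUSSION ON THE RUNNING TIME AND THE NUMBER OF FACTORS

We now show that superpolynomial time and extra factors are both necessary. We use the exponential time hypothesis (ETH) for randomized algorithms: 3SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ [17].

Both reductions start from Dinur's PCP theorem [18]. It maps a formula with $m$ clauses, in polynomial time, to a 3CNF formula $\varphi$ with $m\,\mathrm{polylog}(m)$ clauses in which every variable occurs $O(1)$ times. Satisfiable formulas remain satisfiable (the *yes* case). Otherwise every assignment violates a constant fraction of the clauses of $\varphi$ (the *no* case).

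### A. Polynomial time is not attainable for $J_1$

Our matrix is indexed by partial assignments, and lemma 7 adapts the biclique count of Manurangsi [19]. One large biclique is not enough here, because the factors must reproduce almost the whole matrix. Following Feige and Kilian [20], we obtain such a covering from a zero-knowledge property. We create this property by additive secret sharing, as in ref. [21].

First we turn $\varphi$ into a system of equations over $\mathbb F_2$. Represent each variable as the sum of 200 *share* bits. For a literal $\ell$, let $x_{\ell,1},\dots,x_{\ell,200}$ be the shares of its variable, with the first complemented if necessary, so that their sum is one exactly when $\ell$ is false.

For each clause $(\ell_1,\ell_2,\ell_3)$, introduce a bit for every edge of the grid graph on $\{1,\dots,200\}^3$. At each vertex $(i,j,k)$ impose

$$\text{sum of the incident edge bits}=x_{\ell_1,i}\,x_{\ell_2,j}\,x_{\ell_3,k}. \tag{6}$$

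On a connected graph, such equations can be solved for the edge bits exactly when their right sides sum to zero. Here that means that the clause is satisfied.

Let $n=m\,\mathrm{polylog}(m)$ be the total number of bits. Each equation involves at most nine bits, and each bit occurs in $O(1)$ equations. In the no case, every assignment violates $\Omega(n)$ equations.

In the yes case, fix a satisfying assignment of $\varphi$ and define a distribution $\mu$ on solutions. Choose the shares of each variable uniformly subject to their sum. Then choose the edge bits of each clause uniformly subject to eq. 6. All choices use independent randomness.

Associate a share with its variable, and an edge bit with the variables of its clause. Call two bits *related* if they have an associated variable in common. This defines a graph of bounded degree, and mutually unrelated sets of bits are independent under $\mu$.

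*Lemma 5:* The marginal $\mu_K$ on any set $K$ of at most 30 bits can be computed from $\varphi$ in polynomial time, without a satisfying assignment. Its nonzero probabilities are bounded below by an absolute constant.

*Proof:* Condition on the shares and consider one clause. Its edge bits in $K$ are uniform over the values that extend to a solution. Remove these edges from the grid. Extendability is then one parity condition for each remaining component. The conditions sum to zero, so any one of them may be omitted.

The coordinate planes containing no endpoint of a removed edge all lie in one component. Omit its condition. For any vertex outside that component, each coordinate equals the corresponding coordinate of some endpoint. The remaining conditions therefore involve at most six shares per removed edge.

Over all clauses, and including the shares in $K$, at most $180<200$ shares are involved. These are independent and uniform, whatever the satisfying assignment. Thus $\mu_K$ is obtained by drawing them uniformly and then drawing the edge bits uniformly subject to the remaining conditions. This is a computation of constant size. ∎

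The remaining conditions are always solvable, since the grid is connected. So the same recipe defines $\mu_K$ in the no case too.

Let $\rho$ be a power of two with $\rho=\Theta(n^{-1/30})$. Index rows and columns by the partial assignments $u$ that assign $|u|\le2\rho n$ bits. Then

$$M=N=\exp(O(n^{29/30}\log n)). \tag{7}$$

Give $u$ the weight $w(u)=\rho^{|u|}(1-\rho)^{n-|u|}$, and write $w(U)=\sum_{u\in U}w(u)$.

Call $(u,v)$ *legal* if $u$ and $v$ agree on their common bits and $u$ violates no equation whose bits it assigns completely. The bits assigned by $u$ or $v$ split into *clusters*, their connected components under relatedness. For a legal pair whose clusters all have at most 30 bits, put

$$\pi(u,v)=\prod_{\text{clusters }K}\mu_K\big((u\cup v)|_K\big).$$

Given an integer $0\le h\le n$, set $A_{uv}=w(u)w(v)\pi(u,v)$ if $\pi(u,v)$ is defined and

$$e^{-h-n^{0.6}}\le\pi(u,v)\le e^{-h+n^{0.6}}. \tag{8}$$

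Set $A_{uv}=0$ otherwise. Choose $h$ to maximize $\|A\|_1$, and let $R=\lceil e^{h+2n^{0.6}}\rceil$. The construction takes time polynomial in $M$.

*Lemma 6:* In the yes case, $\|A\|_1=1-o(1)$ and $\mathrm{opt}(R)=o(1)$ for $J_1$.

*Proof:* Draw $x\sim\mu$. Form $u$ and $v$ by revealing each bit of $x$ to each of them independently with probability $\rho$. The pair is always legal. Where $\pi$ is defined, the probability of the pair is $w(u)w(v)\pi(u,v)$, because the clusters are independent.

The size restrictions hold with probability $1-o(1)$. There are $O(n)$ connected sets of 31 bits, so a cluster is too large with probability $O(n\rho^{31})=o(1)$.

For each bit $i$, put $\xi_i=-|K|^{-1}\log\mu_K(x|_K)$ if $i$ lies in a cluster $K$ of size at most 30, and $\xi_i=0$ otherwise. These variables are bounded. Each depends only on a neighborhood of bounded radius, so it is independent of all but $O(1)$ of the others. Their sum has mean $O(\rho n)$ and variance $O(n)$, and it equals $-\log\pi(u,v)$ when all clusters are small. By Chebyshev's inequality, some $h$ makes eq. 8 hold with probability $1-o(1)$. This proves the first claim.

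Let $b_x(u)=w(u)$ if $u$ agrees with $x$, and $b_x(u)=0$ otherwise. Let $Y$ be the average of $b_xb_x^T$ over $R$ independent draws from $\mu$. On the support of $A$, we have $\mathbb EY_{uv}=A_{uv}$ and

$$\mathbb E|Y_{uv}-A_{uv}|\le w(u)w(v)\sqrt{\pi(u,v)/R}\le A_{uv}e^{-n^{0.6}/2}.$$

Off the support, the expected mass of $Y$ is at most $1-\|A\|_1=o(1)$. ∎

*Lemma 7:* In the no case, suppose the legal pairs carry at least $1/16$ of the product weight of a rectangle $U\times V$. Then $w(U)w(V)\le\exp(-\Omega(n^{0.7}))$.

*Proof:* Let $k=\lceil\sqrt n\rceil$. Let $S$ be the total product weight of the tuples $(u_1,\dots,u_k,v_1,\dots,v_k)$ in which every pair $(u_a,v_b)$ is legal. Two applications of Jensen's inequality give

$$S\ge16^{-k^2}\big(w(U)w(V)\big)^k.$$

For such a tuple, let $P_i$ and $Q_i$ be the sets of values given to bit $i$ by its rows and by its columns. There are at most $16^n$ profiles $(P_i,Q_i)_i$. Call bit $i$ *fixed* if both sets are nonempty. Legality then forces them to be the same singleton.

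For a given profile, the total weight of the compatible rows times that of the compatible columns is at most

$$\prod_i\big(1+\rho(|P_i|-1)\big)\big(1+\rho(|Q_i|-1)\big).$$

A fixed bit contributes one, and every other bit contributes at most $1-\rho^2$. Let $\kappa>0$ be a small constant.

*Case 1:* At least $\kappa n$ bits are not fixed. Then the product is at most $e^{-\kappa n\rho^2}$.

*Case 2:* Fewer than $\kappa n$ bits are not fixed. By bounded occurrence, the fixed bits alone violate $\Omega(n)$ equations with pairwise disjoint sets of bits. A row of a legal pair assigns none of these sets completely. Under the normalized weights on all compatible partial assignments, each fixed bit is assigned independently with probability $\rho$. Restricting to rows of legal pairs therefore multiplies the bound by at most $(1-\rho^9)^{\Omega(n)}$.

Since $n\rho^9=\Theta(n^{0.7})$, the two cases give $S\le16^n\exp(-\Omega(kn^{0.7}))$. Compare the two bounds on $S$ and take $k$-th roots. ∎

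*Lemma 8:* In the no case, every $Y$ with at most $Re^{n^{0.6}}$ factors satisfies $\|A-Y\|_1\ge\|A\|_1-o(1)$.

*Proof:* Write one nonzero factor as $Z_{uv}=w(u)\beta_u\,w(v)\gamma_v$. The weights are at least $\rho^n$ and sum to at most $2^n$. For large $n$, the rows with $\beta_u<2^{-n^2}\max\beta$ and the columns with $\gamma_v<2^{-n^2}\max\gamma$ thus carry mass at most $\|Z\|_1/4$.

Group the other rows and columns by dyadic ranges of $\beta_u$ and $\gamma_v$. This gives $O(n^4)$ rectangles, and on each of them $\beta_u\gamma_v$ varies by a factor of at most four.

If the legal pairs carry less than $1/16$ of the weight of a rectangle, then they carry at most $1/4$ of its $Z$-mass. On any other rectangle, lemma 7 and eq. 8 bound the $A$-mass by $\exp(-h-\Omega(n^{0.7}))$. Since $A$ vanishes on illegal pairs,

$$\sum_{uv}\min(A_{uv},Z_{uv})\le\tfrac12\|Z\|_1+\exp(-h-\Omega(n^{0.7})).$$

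Sum this over the at most $2e^{h+3n^{0.6}}$ factors, using subadditivity of $z\mapsto\min(A_{uv},z)$. The result follows from

$$\|A-Y\|_1=\|A\|_1+\|Y\|_1-2\sum_{uv}\min(A_{uv},Y_{uv}).\qquad∎$$

*Theorem 4:* Assume ETH and fix $\varepsilon<1$. No algorithm running in time $\exp(O(\log^{1.03}(MN)))$ can guarantee $J_1\le\mathrm{opt}(R)+\varepsilon$ with at most $R\exp(\sqrt{\log R})$ factors.

*Proof:* Construct $A$ and $R$, and answer no if $\|A\|_1<1/2$. Otherwise run the algorithm. For large $n$ we have $\sqrt{\log R}\le n^{0.6}$. By lemmas 6 and 8, the returned loss is at most $\varepsilon+o(1)$ in the yes case and at least $1-o(1)$ in the no case. By eq. 7 and $1.03\cdot29/30<1$, this decides 3SAT in time $2^{o(m)}$. ∎

### B. Extra factors are necessary for both losses

The next proof makes the vertex cover reduction of Jiang and Ravikumar [22] robust to approximation error.

*Theorem 5:* There is a constant $\varepsilon>0$ such that, for each of $J_1$ and $J_2$, attaining loss $\mathrm{opt}(R)+\varepsilon$ with at most $(1+\varepsilon)R$ factors is NP-hard. Under ETH it requires time $2^{R/\mathrm{polylog}(R)}$, even when $M,N=O(R)$.

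*Proof:* Form a graph with a triangle of literal occurrences for each clause of $\varphi$, and join complementary occurrences. Let it have $n$ vertices and $l$ edges. Its degree is bounded. Its vertex cover number $\tau$ is $2n/3$ in the yes case and $2n/3+\Omega(n)$ in the no case. Put $R=n+4l+2n/3$.

Define a binary matrix $A$ with columns $x_v,y_v$ for each vertex and $e_1,\dots,e_4$ for each edge. Each vertex has a row with support $\{x_v,y_v\}$. Each edge $e=vw$ has five rows, with supports

$$\{x_v,e_1,e_2\},\quad\{x_w,e_2,e_3\},\quad\{y_v,e_3,e_4\},\quad\{y_w,e_4,e_1\},\quad\{e_1,e_2,e_3,e_4\}.$$

There are $\Theta(n)$ ones, and $O(1)$ in each row and column.

*Step 1: an exact factorization.* Take a minimum vertex cover. Use the sets $\{x_v\}$ and $\{y_v\}$ for each vertex in it, and $\{x_v,y_v\}$ for each other vertex. For an edge covered by $v$, use $\{e_1,e_2\}$, $\{e_3,e_4\}$, and its second and fourth rows. An edge covered by $w$ is symmetric. Every row is a disjoint union of these $n+4l+\tau$ sets. So $\mathrm{opt}(R)=0$ in the yes case.

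*Step 2: every cover of the ones by all-one rectangles has at least $n+4l+\tau$ members.* Assign a rectangle to edge $e$ if it contains some column $e_i$. Otherwise its columns belong to one vertex, and we assign it to that vertex.

Each vertex needs at least one rectangle. Each edge needs at least four, since no two of the entries (its $i$-th row, $e_i$), $i\le4$, lie in a common rectangle.

Mark the vertices that have at least two rectangles. The rectangle of an unmarked vertex contains both of its columns, and hence only its own row. If both ends of an edge are unmarked, its four ones in vertex columns need four single-row rectangles assigned to that edge. Its fifth row needs one more. The marked vertices and the edges with no marked end together number at least $\tau$, which proves the claim.

*Step 3: rounding.* Suppose $Y=\sum_{r\le R'}Z_r$ has $R'\le2R$ factors and either loss at most $\varepsilon$. Let $z_r=\|(Z_r-A)_+\|_F$. Since $\sum_r(Z_r-A)_+\le(Y-A)_+$ entrywise, both losses give $\sum_rz_r=O(\sqrt\varepsilon\,n)$.

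By greedy coloring, partition the ones into $O(1)$ classes such that any two ones in a class have zeros at the two opposite corners. If $Z_r$ takes values $m_1,m_2,\dots$ on a class, its rank gives $z_r^2\ge\sum_{a\ne b}m_am_b$. Fix $0<\theta<1$. Within a class, the values below $\theta$ therefore sum to at most $\theta+z_r$, and at most $1+z_r/\theta$ values are $\theta$ or more.

Call $r$ good if $z_r<\theta^2/2$. Then all entries of $Z_r$ are at most two. On the rectangle spanned by its entries of size at least $\theta$, all entries are at least $\theta^2/2>z_r$. So this is an all-one rectangle of $A$.

A one that is not covered by these rectangles is of one of three types.

1) The value of $Y$ is below $1/2$. There are $O(\varepsilon n)$ such entries.
2) Some factor that is not good has value at least $\theta$. There are $O(\sum_rz_r/\theta^2)$ such entries.
3) Values below $\theta$ contribute at least $1/2$. There are $O(\theta n+\sum_rz_r)$ such entries.

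Covering these entries individually and using step 2 gives

$$R'\ge n+4l+\tau-O(\theta+\sqrt\varepsilon/\theta^2)\,n.$$

Choose $\theta$, and then $\varepsilon$, to be small constants. In the no case this forces $R'>(1+\varepsilon)R$. Since $R=m\,\mathrm{polylog}(m)$, both assertions follow. ∎

## VI. CONCLUSION

We have shown that NMF with a fixed additive error can be solved on arbitrary data in time subexponential in $R$, once a constant multiple of $R$ factors is allowed. For the $\ell_1$ loss the time is quasi-polynomial, and under ETH it cannot be polynomial. For both losses, the extra factors are necessary.

These results concern worst-case complexity, and the constants are too large for practical use. We have not determined the best power of the logarithm in the exponent for $J_1$, which lies between $1.03$ and $2$. It also remains open whether $J_2$ admits a quasi-polynomial algorithm.
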